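# Divergence of CGLS under random residual errors, and why the multishift variant escapes it

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CGLS method for the system
$$(A^{T}A+\sigma I)x=A^{T}b$$
has been seen to reach full accuracy and then lose it again, while its multishift variant does not. We ask whether this loss is an accident or the rule. Suppose that the residuals of the normal equations are evaluated with independent centered Gaussian errors, whose common covariance $\Sigma$ is nonsingular with $\operatorname{tr}\Sigma>2\|\Sigma\|$, and that all other operations are exact. We prove that CGLS then diverges geometrically with probability one, for every positive definite system, however small the errors are. The cause is a drift in a local orthogonality coefficient.

For large shifts and errors spread over many directions, we also allow Gaussian errors in the updates. With high probability the divergence then starts a bounded number of steps after convergence. If the updates are exact, its factor per step lies between $3/2$ and $2$.

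Two further results are deterministic and include all rounding errors. One is a computable condition that forces geometric growth in CGLS. The other shows that a converged multishift iterate with positive shift stays nearly fixed, even if the iteration that drives it diverges.

**Key words:** CGLS, shifted systems, finite precision arithmetic, divergence, local orthogonality, martingales

## 1 Introduction

The damped least squares problem
$$Mx=A^{T}b,\qquad M\equiv A^{T}A+\sigma I\in\mathbb R^{n\times n},\qquad \sigma\ge0, \tag{1}$$
can be solved by applying the CGLS method of Hestenes and Stiefel [7] directly. It can also be solved by running CGLS without the shift and recovering the shifted iterates from short recurrences. Van den Eshof and Sleijpen [4] designed an accurate multishift method of the second kind. In their experiments the two approaches reach comparable accuracy. They also record, without explanation, that for large shifts the direct method tends to diverge after reaching its best accuracy, and that the multishift method does not [4, Section 7 and Figure 3]. This is surprising, since a large shift makes $M$ almost perfectly conditioned.

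Existing analyses stop short of this phase of the iteration. The accuracy estimates of Greenbaum [6] and of Björck, Elfving and Strakoš [1] bound the gap between true and recurred residuals, and suppose that the iteration is stopped at a suitable step. Backward analyses of the Lanczos process, from Greenbaum [5] to Chen [3], need local errors that are small relative to the current basis vector. CGLS violates this once its residual is as small as the error made in evaluating it. Inserting true residuals into a Krylov recurrence is known to be able to spoil convergence [13]. Sinha [10] recently gave exact floating point failures of steepest descent and of a Lanczos solver, for condition numbers beyond the reciprocal of the unit roundoff. We know of no result proving that CGLS is driven away from the solution of a well conditioned problem.

We therefore ask: *does the divergence need unlucky errors, or do unbiased errors force it?* We show that Gaussian errors in the residual force it, provided no direction carries half of their variance or more. Treating rounding errors as random variables is an idealization (see [8] for a discussion), and we do not claim that every floating point run diverges. The results that we state for floating point arithmetic use no randomness.

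The paper is organized as follows. Section 2 reduces the behavior of CGLS to three scalars. Section 3 proves divergence with probability one. Section 4 gives its onset and speed for large shifts. Section 5 gives a sufficient condition for growth in floating point arithmetic, and Section 6 treats the multishift method.

## 2 Three scalars that govern CGLS

We assume that $M$ is positive definite and scale the problem so that $\|M\|=1$. The number $\kappa$ is any upper bound for $\|M^{-1}\|$. Norms are Euclidean, and $\|y\|_M^2=y^TMy$.

Starting from $x_0=0$, $z_0=b$ and $p_0=r_0=A^Tb$, and writing $\phi_j=\|r_j\|^2$, CGLS [4, Algorithm 1] computes
$$
\begin{aligned}
&\alpha_j=\frac{\phi_j}{\|Ap_j\|^2+\sigma\|p_j\|^2},\qquad x_{j+1}=x_j+\alpha_jp_j,\qquad z_{j+1}=z_j-\alpha_jAp_j,\\
&r_{j+1}=A^Tz_{j+1}-\sigma x_{j+1},\qquad \beta_j=\phi_{j+1}/\phi_j,\qquad p_{j+1}=r_{j+1}+\beta_jp_j .
\end{aligned}\tag{2}
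$$

Two kinds of rounding error in (2) do not shrink with the residual. Put $s_j=A^Tz_j-\sigma x_j$. The *evaluation error* is $f_j=r_j-s_j$. The *update error* $h_j$ is the change in $s_j$ caused by rounding $x_j$ and $z_j$. Keeping these two, and putting
$$q_j=p_j/\phi_j,\qquad q_{-1}=0,\qquad K(y)=y/\|y\|^2,$$
we obtain
$$s_{j+1}=s_j-\frac{Mq_j}{\|q_j\|_M^2}+h_{j+1},\qquad q_j=q_{j-1}+K(s_j+f_j). \tag{3}$$
If all $h_j$ vanish, $s_j$ is the true residual of (1). The recurrence is unchanged if $s,f,h$ are multiplied by a positive number and $q$ is divided by it.

For use in Section 5 we consider the more general form
$$s_{j+1}=s_j-\frac{Mq_j}{\|q_j\|_M^2}+h_{j+1},\qquad q_{j+1}=q_j+K(s_{j+1})+d_{j+1}, \tag{4}$$
assuming that no division by zero occurs. We measure the errors by
$$\zeta_j=\|h_j\|\|q_{j-1}\|+\|d_j\|\|s_j\|.$$
Since $\|K(r)-K(s)\|=\|r-s\|/(\|r\|\|s\|)$, the second term equals $\|f_j\|/\|r_j\|$ in the case of (3).

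Let $l_j=1/\|q_j\|_M$ and $\tau_j=\|s_j\|\|q_j\|_M$. The three scalars are
$$v_j=\|s_j\|_{M^{-1}},\qquad c_j=s_j^Tq_j,\qquad w_j=\big(1+\tau_j^2-s_j^TMq_j\big)^{1/2}.$$
In exact CGLS, $v_j$ is the energy norm of the error and $c_j=w_j=1$. The last two equalities express $r_j^Tp_{j-1}=0$ and $p_j^TMp_{j-1}=0$. The propagation of such local defects was studied in [7, Section 8] and [12]. We need a version that remains valid when the defects are large.

**Lemma 2.1** *For the recurrence (4) we have $\tau_j\le w_j+\frac12$ and*
$$\|s_{j+1}-h_{j+1}\|_{M^{-1}}^2=v_j^2+(1-2c_j)l_j^2, \tag{5}$$
$$c_{j+1}-c_j=h_{j+1}^Tq_j+s_{j+1}^Td_{j+1}. \tag{6}$$
*Both $|c_{j+1}-c_j|$ and $|w_{j+1}-w_j|$ are at most $\zeta_{j+1}$.*

*Proof.* Put $s'=s_j-Mq_j/\|q_j\|_M^2$. Expanding $\|s'\|_{M^{-1}}^2$ gives (5), and $s'^Tq_j=c_j-1$ gives (6).

Define $w^\pm(s,q)=(1+\|s\|^2\|q\|_M^2\pm s^TMq)^{1/2}$, so that $w_j=w^-(s_j,q_j)$. Expansion shows that
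$$w^-(s_j,q_j)=w^+(s',q_j),\qquad w^+(s,q)=w^-(s,q+K(s)). \tag{7}$$
With $\hat s=s/\|s\|$ we can write
$$
\begin{aligned}
w^-(s,q)^2&=\big\|\,\|s\|q-\tfrac12\hat s\,\big\|_M^2+\Big(1-\tfrac14\|\hat s\|_M^2\Big),\\
w^+(s,q)^2&=\Big\|\,\|q\|_Ms+\frac{Mq}{2\|q\|_M}\Big\|^2+\Big(1-\frac{\|Mq\|^2}{4\|q\|_M^2}\Big).
\end{aligned}\tag{8}
$$
Both terms in parentheses are at least $3/4$. Hence $\tau_j\le w_j+\frac12$. It also follows that $w^-$ is Lipschitz in $q$ with constant $\|s\|$, and that $w^+$ is Lipschitz in $s$ with constant $\|q\|$. Together with (7) this bounds $|w_{j+1}-w_j|$. □

So exact steps never restore $c_j$ or $w_j$ to the value one. By (5), an exact step increases the error precisely when $c_j<\frac12$. The next lemma quantifies the increase. For $0<\vartheta\le1$ and $T\ge1$ we put
$$\mu=\frac{\vartheta}{4\kappa T^2}. \tag{9}$$

**Lemma 2.2** *If $c_j\le(1-\vartheta)/2$, $\tau_j\le T$ and $\|h_{j+1}\|\le\mu l_j/3$, then*
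$$v_{j+1}-v_j\ \ge\ \mu\sqrt\kappa\,T\,l_j\ \ge\ \mu v_j. \tag{10}$$

*Proof.* We have $v_j\le\sqrt\kappa\|s_j\|\le\sqrt\kappa\,Tl_j$, which is the second inequality. It also gives
$$(v_j^2+\vartheta l_j^2)^{1/2}-v_j\ge\frac{\vartheta l_j^2}{2v_j+l_j}\ge\frac{\vartheta l_j}{3\sqrt\kappa\,T}.$$
Now use (5) and $\|h_{j+1}\|_{M^{-1}}\le\vartheta l_j/(12\sqrt\kappa\,T)$. □

Once the residual has outgrown the errors, they can no longer repair $c_j$.

**Lemma 2.3** *Let $0<\xi\le\vartheta/2$. There is a number $L_0=L_0(\vartheta,T,\kappa,\xi)$ with the following property for (3). If*
$$c_m\le\tfrac12-\vartheta,\qquad w_m+1\le T,\qquad \|f_{m+i}\|+\|h_{m+i}\|\le i\|s_m\|/L_0\quad(i\ge1),$$
*then $\sum_{j>m}\zeta_j\le\xi$, and $v_{j+1}\ge(1+\mu)v_j$ for all $j\ge m$.*

*Proof.* Let $j=m+i-1$. Suppose that the growth inequality holds for the steps from $m$ to $j-1$, and that $\zeta_{m+1}+\dots+\zeta_j\le\xi$. Lemma 2.1 gives $c_j\le(1-\vartheta)/2$ and $\tau_j\le T$. Hence $l_j\ge(1+\mu)^{i-1}\|s_m\|/(\sqrt\kappa\,T)$, and
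$$\|h_{j+1}\|/l_j\le C\,i(1+\mu)^{-i}/L_0,\qquad C=C(\kappa,T).$$
For large $L_0$, Lemma 2.2 gives growth at step $j$. Then $\|f_{j+1}\|/\|s_{j+1}\|$ satisfies a bound of the same form. So does $\zeta_{j+1}$, because $\|q_j\|\le\sqrt\kappa/l_j$. For large $L_0$ these bounds sum over $i$ to at most $\xi$, which closes the induction. □

## 3 Divergence with probability one

In this section we assume that
$$h_j=0,\qquad f_j=\varepsilon g_j,\qquad g_0,g_1,\dots\ \text{independent } N(0,\Sigma),\qquad \Sigma\succ0,\quad \operatorname{tr}\Sigma>2\|\Sigma\|. \tag{11}$$
The trace condition implies $n\ge3$, and it holds for $\Sigma=I$ whenever $n\ge3$.

The maps $K$ and $q\mapsto Mq/\|q\|_M^2$ are diffeomorphisms of $\mathbb R^n\setminus\{0\}$. Given $g_0,\dots,g_{j-1}$, each of $r_j$, $q_j$ and $s_{j+1}$ therefore has a density. In particular, the iteration almost surely never breaks down.

**Theorem 3.1** *Assume (11). For every positive definite $M$, every $s_0$ and every $\varepsilon>0$, the following holds with probability one. The sequences $c_j$ and $w_j$ have finite limits, $\lim c_j<\frac12$, and there is a random $\rho>1$ such that*
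$$v_{j+1}\ge\rho\,v_j\qquad\text{for all sufficiently large } j.$$

The proof occupies Sections 3.1 to 3.3. By scaling we take $\varepsilon=1$. Constants $C$ depend only on $\Sigma$.

### 3.1 Unbiased errors produce a drift

**Lemma 3.2** *Let $s\ne0$, $g\sim N(0,\Sigma)$, $D=\|s\|(K(s+g)-K(s))$ and $a(s)=1/(1+\|s\|^2)$. Then*
$$\mathbb E\|D\|^2\le Ca(s),\qquad\|\mathbb ED\|\le Ca(s),\qquad \mathbb E\,\hat s^TD\le-\frac{\operatorname{tr}\Sigma-2\|\Sigma\|}{\|s\|^2+\operatorname{tr}\Sigma}.$$

*Proof.* Put $r=s+g$, so that $\|D\|=\|g\|/\|r\|$. The product of $\|g\|^2$ and the density of $g$ is at most $Ce^{-\|g\|^2/C}$, and $\|r\|^{-2}$ is locally integrable because $n\ge3$. Hence $\mathbb E\|D\|^2\le C$. This settles the first two bounds for $\|s\|\le1$.

Let $\|s\|>1$. The region $\|r\|\ge\|s\|/2$ contributes at most $C/\|s\|^2$ to $\mathbb E\|D\|^2$. In the remaining region $\|g\|\ge\|s\|/2$, so its contribution is at most $C\|s\|^{n-2}e^{-\|s\|^2/C}$. This proves the first bound.

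On the symmetric event $\|g\|\le\|s\|/2$, Taylor's formula gives
$$D=\|s\|K'(s)g+O(\|g\|^2/\|s\|^2),$$
and the linear term has mean zero. The complementary event has probability at most $Ca(s)$. By the Cauchy–Schwarz inequality it contributes at most $Ca(s)$ to $\|\mathbb ED\|$. This proves the second bound.

Finally, $\hat s^TD=-g^TK(r)$. The weak derivative $K'(r)=(I-2\hat r\hat r^T)/\|r\|^2$ is locally integrable, so Gaussian integration by parts gives
$$\mathbb E\,g^TK(r)=\mathbb E\,\frac{\operatorname{tr}\Sigma-2\hat r^T\Sigma\hat r}{\|r\|^2}\ge(\operatorname{tr}\Sigma-2\|\Sigma\|)\,\mathbb E\|r\|^{-2}.$$
Jensen's inequality and $\mathbb E\|r\|^2=\|s\|^2+\operatorname{tr}\Sigma$ finish the proof. □

The last computation is the one behind the James–Stein estimator [11], where the same trace condition occurs [2]. Here it says, by (6), that $c_j$ loses a fixed amount on average in every step spent at the level of the errors.

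### 3.2 The iteration leaves the level of the errors

Put $a_j=a(s_j)$ and $H_k=\sum_{j=1}^ka_j$. Note that $s_j$ is determined by $g_0,\dots,g_{j-1}$. We write $\mathbb E_j$ for expectation given these vectors, and $D_j=\|s_j\|d_j$.

By (6), $c_j-c_{j-1}=\hat s_j^TD_j$. By (7), $w_{j-1}$ and $w_j$ are the values of $w^-(s_j,\cdot)$ at $q_{j-1}+K(s_j)$ and at this point plus $d_j$. By (8), that function has gradient of norm at most $\|s_j\|$ and Hessian of norm at most $2\|s_j\|^2$. Thus $w_j-w_{j-1}$ differs by at most $\|D_j\|^2$ from a linear function of $D_j$, which has norm at most one and is fixed before $g_j$ is drawn.

Let $\Delta_j$ be the increment of either $c_j$ or $w_j$. Lemmas 2.1 and 3.2 now give
$$|\mathbb E_j\Delta_j|\le Ca_j,\qquad \mathbb E_j\Delta_j^2\le Ca_j,\qquad\text{and}\qquad\mathbb E_j(c_j-c_{j-1})\le-a_j/C. \tag{12}$$

We use a standard fact [14, Sections 12.13 and 12.14]. A square integrable martingale converges almost surely on the event that the sum of its conditional variances is finite. On the complementary event, its ratio to the partial sums of these variances tends to zero almost surely. Consequently $\sum_{j\le k}(\Delta_j-\mathbb E_j\Delta_j)$ converges if $H_\infty<\infty$, and is $o(H_k)$ otherwise.

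Suppose that $H_\infty=\infty$. For large $j$, (12) then gives $c_j\le-H_j/C$ and $\tau_j\le CH_j$. By (5),
$$\frac{v_{j+1}^2}{v_j^2}\ge1+\frac{1-2c_j}{\kappa\tau_j^2}\qquad\text{whenever } c_j\le\tfrac12. \tag{13}$$
Hence $v_{j+1}^2/v_j^2\ge1+\theta/H_j$ for some $\theta\in(0,1)$ and all large $j$. Since $H_j\le j$, the sequence $v_j^2$ grows at least like $j^\theta$. Since $a_j\le\kappa/v_j^2$, this gives $H_j=O(j^{1-\theta})$. Using this in the same inequality shows that $\log v_j$ grows at least like $j^\theta$. But then $\sum a_j<\infty$, a contradiction.

Thus $H_\infty<\infty$ almost surely. It follows that $v_j\to\infty$ and that $c_j$ and $w_j$ converge. If $\lim c_j>\frac12$, then $v_j$ would eventually decrease by (5), which is impossible. If $\lim c_j<\frac12$, then (13) proves the theorem. It remains to exclude the limit $\frac12$.

### 3.3 The critical value has probability zero

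We use the classical idea of bounding the escaping orbits of a volume preserving map by their flux through a section.

For fixed $g$, the step $(s_j,q_j)\mapsto(s_{j+1},q_{j+1})$ first adds a function of $q$ to $s$, and then adds a function of $s$ to $q$. It therefore preserves Lebesgue measure on $\mathbb R^{2n}$. Let $\mathcal P$ be the measure on paths $X_j=(s_j,q_j)$ obtained by giving $X_0$ Lebesgue measure. It has infinite mass and is invariant under the time shift.

Fix $R_0$ and let $B$ be the set of paths with $v_0\le R_0$ and $v_j>R_0$ for all $j\ge1$. For every Borel set $F$,
$$\sum_{j\ge0}\mathcal P(B,\ X_j\in F)\le\operatorname{vol}(F). \tag{14}$$
To see this, shift the $j$th event by $N-j$ steps, for $j\le N$. The shifted event says that $X_N\in F$ and that $N-j$ is the last time at which $v\le R_0$. These events are disjoint, and $\mathcal P(X_N\in F)=\operatorname{vol}(F)$. Now let $N\to\infty$.

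Fix $T$. For $0<\delta\le\frac14$ define
$$F_{R,\delta}=\{(s,q):\ v^2\le R^2<v^2+(1-2c)l^2,\quad |c-\tfrac12|\le\delta,\quad \tau\le T\}.$$
The scaling $(s,q)\mapsto(Rs,q/R)$ shows that its volume does not depend on $R$. On $F_{1,\delta}$ we have $\frac14\le c\le v/l$. Hence $\frac13<v\le1$, and $\tau\le T$ then bounds $q$. The sets $F_{1,\delta}$ are thus bounded. They decrease to the empty set as $\delta\to0$, so their volumes tend to zero.

Let $\mathcal N$ be the set of paths with $v_j\to\infty$, $c_j\to\frac12$ and $\limsup\tau_j<T$. For every sufficiently large $R$, such a path lies in $F_{R,\delta}$ at the last time that $v_j\le R$. Fatou's lemma and (14) give
$$\mathcal P(B\cap\mathcal N)\le\operatorname{vol}(F_{1,\delta}),$$
so $\mathcal P(B\cap\mathcal N)=0$. Every path in $\mathcal N$ has a time shift in $B\cap\mathcal N$ for some integer $R_0$. Therefore $\mathcal P(\mathcal N)=0$, that is, $\mathcal N$ has probability zero from almost every initial state.

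In the actual iteration $s_1$ has a density, and $q_1$ has a density given $g_0$. So $X_1$ has a density, and $\mathcal N$ has probability zero. Taking the union over integers $T$ completes the proof of Theorem 3.1. □

### 3.4 The time needed to lose all accuracy

The waiting time in Theorem 3.1 remains bounded as the errors become small.

**Corollary 3.3** *Fix the problem, assume (11), and let exact CGLS terminate at step $J$. For almost every sequence $(g_j)$ there are $C$, $m$ and $\rho>1$ such that, for all sufficiently small $\varepsilon>0$ for which the iteration does not break down,*
$$v_J\le C\varepsilon\qquad\text{and}\qquad v_j\ge\varepsilon\rho^{\,j-m}\quad(j\ge m).$$
*In particular, the error is back at its initial size after $O(\log(1/\varepsilon))$ steps.*

*Proof.* Near $\varepsilon=0$ the vectors $s_J$ and $q_{J-1}$ are smooth in $\varepsilon$, and $s_J$ vanishes at $\varepsilon=0$. Hence $(s_J/\varepsilon,\varepsilon q_{J-1})\to(s_*,0)$, where $s_*$ depends only on $g_0,\dots,g_{J-1}$.

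Consider (3) with $\varepsilon=1$, started at index $J$ from $s_*$ and driven by $g_J,g_{J+1},\dots$. Theorem 3.1 applies to it. Also $\|g_j\|=O(j)$ almost surely. For suitable $\vartheta$ and $T$ and a large $m$, this iteration therefore satisfies the hypotheses of Lemma 2.3 strictly, with $2L_0$ in place of $L_0$, and has $\|s_m\|\ge2$. Its state at step $m$ is the limit of $(s_m/\varepsilon,\varepsilon q_m)$. So Lemma 2.3 applies for all small $\varepsilon$. □

The formula for $\alpha_j$ is essential here. Suppose it is replaced by the mathematically equivalent $r_j^Tp_j/\|p_j\|_M^2$, also found in [7]. With $h_j=0$ we then get
$$v_{j+1}^2=v_j^2+\frac{(f_j^Tp_j)^2-(s_j^Tp_j)^2}{\|p_j\|_M^2}\le v_j^2+\|f_j\|_{M^{-1}}^2,$$
which under (11) almost surely rules out geometric growth.

## 4 Large shifts

We turn to the regime of the observation in [4], and now include update errors. Let all $f_j$ and $h_j$ be independent centered Gaussian vectors, the $f_j$ with nonsingular covariances. Assume that
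$$\mathbb E\|f_j\|^2=\varepsilon^2,\quad\mathbb E\|h_j\|^2=\nu\varepsilon^2,\quad\|\operatorname{Cov}f_j\|,\ \|\operatorname{Cov}h_j\|\le\eta\varepsilon^2,\quad\|A\|^2\le\eta\sigma. \tag{15}$$
A small $\eta$ means that the shift is large and that the errors are spread over many directions.

**Theorem 4.1** *For every $\nu\ge0$ and $\delta>0$ there are $\eta>0$, $N$ and $\rho>1$, depending on nothing else, with the following property. If (15) holds, then with probability at least $1-\delta$ the iteration (3) has an index $J$ such that:*

1. *$\|s_{j+1}\|\le\frac12\|s_j\|$ for $j<J$, and $\|s_J\|\le N\varepsilon$;*
2. *$\|s_{J+N}\|\ge\varepsilon$, and $\|s_{j+1}\|\ge\rho\|s_j\|$ for all $j\ge J+N$;*
3. *if $\nu=0$, then $\frac32\le\|s_{j+1}\|/\|s_j\|\le2$ for all $j\ge J+N$.*

We take $\varepsilon=1$ and first study the limit $\eta=0$.

### 4.1 The limiting recurrence

Let $M=I$, and start from vectors $s_J$ and $q_{J-1}$ with
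$$\|q_{J-1}\|(1+\|s_J\|)\le\chi, \tag{16}$$
where $\chi\le\frac16$ is a small absolute constant. Working in a space of infinite dimension, let $f_J,h_{J+1},f_{J+1},\dots$ be orthogonal to these two vectors and to each other, with $\|f_j\|^2=1$ and $\|h_j\|^2=\nu$. Then $\phi_j=1+\|s_j\|^2$. With $Q_j=\|q_j\|^2$, (3) gives
$$\phi_{j+1}=\phi_j+\frac{1-2c_j}{Q_j}+\nu,\qquad c_{j+1}=c_j-\frac1{\phi_{j+1}},\qquad Q_{j+1}=Q_j-\frac{1-2c_j}{\phi_{j+1}}. \tag{17}$$
Thus $P_j=\phi_jQ_j$ satisfies $P_{j+1}=P_j(1+\nu/\phi_j)$. The initial values are
$$c_J=1-\phi_J^{-1}+s_J^Tq_{J-1},\qquad P_J=1+2s_J^Tq_{J-1}+\phi_J\|q_{J-1}\|^2. \tag{18}$$
So $P_j\ge1-2\chi$, and the recurrence does not break down.

**Lemma 4.2** *In (17), $\phi_j\to\infty$, and $c_j$ and $P_j$ have finite limits with $c_\infty<\frac12$. If $\nu=0$ and $\chi$ is small enough, then*
$$\tfrac94<1+(1-2c_\infty)/P_\infty<4.$$

*Proof.* If $c_j\ge\frac12$ for all $j$, then $\phi_j$ grows at most linearly, and (17) gives $c_j\to-\infty$. So the decreasing sequence $c_j$ falls below $\frac12$. The positivity of $Q_j$ then forces $\sum1/\phi_j<\infty$, which proves the first claim.

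Let $\nu=0$, so that $P_j=P$ is constant. Put $y_j=P\phi_j/2\ge\frac12-\chi$. The ratios $\beta_j=\phi_{j+1}/\phi_j=1+(1-2c_j)/P$ satisfy
$$\beta_j=\beta_{j-1}+1/y_j,\qquad y_{j+1}=\beta_jy_j=\beta_{j-1}y_j+1.$$
By (18), this holds also for $j=J$ if we define $\beta_{J-1}=\phi_J\|q_{J-1}\|^2/P\le2\chi^2$.

Let $i\ge J$ be the first index with $y_i\le1/\chi$. Induction gives $\beta_j\le2\chi^2+2\chi\le3\chi$ for $j<i$, because $y_j$ at least halves in each of these steps. So $i$ exists, and
$$\beta_{i-1}y_i\le2\chi+\sum_{J\le j<i}y_i/y_j=O(\chi).$$
The pair $(\beta_i,y_{i+1})$ is therefore within $O(\chi)$ of $(t-1,1)$ for some $t\in[1,3]$.

The map $(\beta,y)\mapsto(\beta+1/y,\beta y+1)$ sends $(t-1,1)$ to $(t,t)$, and then to $(t+1/t,\,t^2+1)$. From any pair with $\beta>1$, summing a geometric series gives
$$\beta+\frac1y\le\beta_\infty\le\beta+\frac{\beta}{(\beta-1)y}.$$
At $(t+1/t,\,t^2+1)$ the left side exceeds $9/4$, as one checks separately for $t<\sqrt3$ and $t\ge\sqrt3$. The right side is at most $t+1/t+2/(t^2+1)$, which is less than $4$ on $[1,3]$. By compactness both strict inequalities persist for small $\chi$. □

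For example, $t=1$ gives the ratios $1,\ 2,\ 2.5,\ 2.7,\ 2.774,\dots$, with limit about $2.816$. The error then grows by a factor of about $1.68$ per step.

### 4.2 Proof of Theorem 4.1

Fix $\chi$ as in Lemma 4.2. Constants may depend on $\nu$. Since $\|I-M\|\le\eta$, equation (5) gives
$$\frac{\|s_{j+1}-h_{j+1}\|^2}{\|s_j\|^2}=1+\frac{1-2c_j}{w_j^2-1+c_j}+O(\eta), \tag{19}$$
as long as $w_j$ is bounded and the denominator is bounded below by a positive constant.

*The descent.* Let $L$ be large and let $J$ be the first index with $\|s_J\|\le L$. Call step $j<J$ good if $\|f_j\|+\|h_{j+1}\|\le\|s_j\|^{1/2}$. We claim that, for large $L$ and small $\eta$,
$$\|q_j\|\le2/\|s_j\|,\qquad\|s_{j+1}\|\le\tfrac{\chi}{4}\|s_j\|, \tag{20}$$
whenever steps $0,\dots,j$ are good.

The pair $(s_0,K(s_0))$ has $c=w=1$. Put $\zeta_0=\|f_0\|/\|r_0\|$. If (20) holds before step $j$, then
$$\zeta_0+\dots+\zeta_j=O\Big(\sum_{i\le j}\|s_i\|^{-1/2}\Big)=O(L^{-1/2}).$$
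Hence $c_j$ and $w_j$ are $1+O(L^{-1/2})$, and (19) yields (20) at step $j$.

Given the past, step $j$ fails to be good with probability $O(1/\|s_j\|)$, by Markov's inequality. Up to the first failure these bounds sum to $O(1/L)$, by (20). We can therefore fix $L$ so that, with probability at least $1-\delta/3$, all steps before $J$ are good. Then $J$ is finite, and (20) implies (16).

*The turn.* Condition on the history that determines $s_J$ and $q_{J-1}$. Their Gram matrix lies in the compact set defined by (16) and $\|s_J\|\le L$.

Consider a fixed number of further steps. The squared norms of the new error vectors, their mutual inner products, and their inner products with $s_J$ and $q_{J-1}$ have the values of Section 4.1 as their means. Their variances are $O(\eta)$. The denominators in (17) do not vanish. Hence, as $\eta\to0$, the quantities $\|s_j\|$, $c_j$ and $w_j$ converge in probability to those of the limiting recurrence, uniformly on the compact set.

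*The ascent.* Choose $G$ so that, for any step $m$, with probability at least $1-\delta/3$,
$$\|f_{m+i}\|+\|h_{m+i}\|\le Gi\qquad\text{for all } i\ge1.$$
This is possible by Markov's inequality and $\sum i^{-2}<\infty$.

For a given limiting orbit, choose $\vartheta$ and $T$ with $c_\infty<\frac12-\vartheta$ and $w_\infty+1<T$. Take $\kappa=2$ and a small $\xi$. By Lemma 4.2 there is a step $m$ of this orbit with
$$c_m<\tfrac12-\vartheta,\qquad w_m+1<T,\qquad\|s_m\|>\max(GL_0,1),$$
at which $c_m$ and $w_m$ are at distance less than $\xi$ from $c_\infty$ and $w_\infty$. These conditions are open in the initial Gram matrix, so finitely many choices of $(\vartheta,T,\xi,m-J)$ cover the compact set. For small $\eta$ the actual iteration meets them with probability at least $1-\delta/3$.

Lemma 2.3 and $v_j=(1+O(\eta))\|s_j\|$ now give statements 1 and 2, with $N$ an integer exceeding $L$ and all the values of $m-J$.

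If $\nu=0$, then $c_j$ and $w_j$ stay within $2\xi$ of $c_\infty$ and $w_\infty$ for $j\ge m$. Moreover $w_\infty^2-1+c_\infty=P_\infty$. For small $\xi$ and $\eta$, statement 3 follows from (19) and Lemma 4.2. □

## 5 A sufficient condition in floating point arithmetic

We now drop all randomness. Every operation in (2) has relative error at most $u$, and a product of $A$ or $A^T$ with a vector $y$ has error $O(u\|A\|\|y\|)$. We consider steps that are completed without underflow, overflow or division by zero. Constants depend only on the dimensions and on the constant for these products.

We apply Section 2 with the *computed* residual $r_j$ in the role of $s_j$, and with $q_j=p_j/\|r_j\|^2$. Then $c_j=r_j^Tp_j/\|r_j\|^2$ and $w_j$ can be evaluated during the run. Put $\Theta_j=\|A\|\|z_j\|+\|x_j\|$, recalling that $\|M\|=1$.

**Theorem 5.1** *There is a constant $C$ with the following property. Suppose that $c_m\le\frac12-\vartheta$ with $0<\vartheta\le1$. Put $T=w_m+1$ and define $\mu$ by (9). If $k\ge1$ and*
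$$Cu\Big(\frac{\Theta_m}{\|r_m\|}+k\Big)\le\mu^3,$$
*then, whatever the rounding errors, for $m\le j\le m+k$,*
$$\|r_j\|_{M^{-1}}\ge(1+\mu)^{j-m}\|r_m\|_{M^{-1}},\qquad\|x_j-x_m\|\ge\tfrac12\|r_j\|-\|r_m\|.$$

*Proof.* The computed $\alpha_j$ equals $(1+O(u\sqrt\kappa))\|r_j\|^2/\|p_j\|_M^2$, and $\alpha_j\|p_j\|=O(\sqrt\kappa\,l_j)$. Put $E_j=u(\Theta_j+\sqrt\kappa\,l_j)$. Collecting the local errors in (2) gives (4) with
$$\|h_{j+1}\|=O(E_j),\qquad\|d_{j+1}\|=O\big(u\|q_j\|+u/\|r_{j+1}\|\big).$$
It also gives
$$r_{j+1}-r_j+M(x_{j+1}-x_j)=O(E_j),\qquad\Theta_{j+1}\le(1+O(u))\Theta_j+O(\sqrt\kappa\,l_j). \tag{21}$$

Let $m\le j<m+k$. Assume that (10) holds for the steps from $m$ to $j-1$, and that $\zeta_{m+1}+\dots+\zeta_j\le\vartheta/2$. For $m\le i\le j$, Lemma 2.1 gives $c_i\le(1-\vartheta)/2$ and $\tau_i\le T$. Hence $l_i\ge\sqrt\mu\,v_i$. Summing (10) gives
$$\sqrt\kappa\,(l_m+\dots+l_{i-1})\le v_i/\mu, \tag{22}$$
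so $\Theta_i=O(\Theta_m+v_i/\mu)$. Since $v_i\ge(1+\mu)^{i-m}\|r_m\|$, we obtain
$$\sum_{i=m}^j\frac{E_i}{l_i}=O\Big(u\mu^{-3/2}\Big(\frac{\Theta_m}{\|r_m\|}+k\Big)\Big)=O(\mu^{3/2}/C). \tag{23}$$
For large $C$, Lemma 2.2 now gives (10) at step $j$.

Furthermore $\|r_{i+1}\|\le(T+2)l_i$ and $\|q_i\|\le\sqrt\kappa/l_i$. Hence
$$\zeta_{i+1}=O(\sqrt\kappa\,E_i/l_i+u\sqrt\kappa\,T).$$
As $\sqrt\kappa\,T\le\mu^{-1/2}$, these terms sum to $O(\mu/C)$, which is at most $\vartheta/2$ for large $C$. This closes the induction and proves the first inequality.

By (22) and (23), $\sum_{m\le i<j}E_i=O(\|r_j\|/C)$. Summing the first relation in (21) proves the second inequality. □

## 6 The multishift method

The method of [4, Algorithm 2] obtains $r_j$, $\alpha_j$ and $\beta_j$ from (2) with zero shift. This is its *Lanczos part*. For each $\sigma>0$, its *inversion part* starts from $t_0=\sigma$, $\gamma_0=1$, $\tilde p_0=r_0$, $x_0^\sigma=0$ and computes
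$$
\begin{aligned}
&\ell_j=1+\alpha_jt_j,\qquad t_{j+1}=\sigma+(\beta_j/\ell_j)t_j,\qquad\gamma_{j+1}=\gamma_j\ell_j,\\
&x_{j+1}^\sigma=x_j^\sigma+(\alpha_j/\gamma_{j+1})\tilde p_j,\qquad\tilde p_{j+1}=r_{j+1}+(\beta_j/\ell_j)\tilde p_j.
\end{aligned}\tag{24}
$$
The residual norm that it reports is $\|r_j\|/\gamma_j$.

The Lanczos part is itself subject to Theorem 3.1. The protection comes from (24), and it needs no information about how the $r_j$ were generated.

**Theorem 6.1** *Let $r_j$ be arbitrary nonzero floating point vectors and $\alpha_j$ arbitrary positive floating point numbers. Evaluate $\phi_j$, $\beta_j$ and (24) in floating point arithmetic, with $\sigma>0$ and without underflow or overflow. There is a constant $C$, depending only on $n$, such that for $m\le k\le1/(Cu)$,*
$$\|x_k^\sigma-x_m^\sigma\|\le\frac{3\sqrt k}{\sigma}\,\frac{\|r_m\|}{\gamma_m}+2(k-m)u\|x_m^\sigma\|.$$

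*Proof.* Let $t_j$, $\gamma_j$ and $\tilde p_j$ be the computed quantities. In this proof $\ell_j=1+\alpha_jt_j$ and $\beta_j=\|r_{j+1}\|^2/\|r_j\|^2$ denote exact values. All scalars are formed without subtraction. So for some $\omega=1+O(u)$,
$$\omega t_{j+1}\ge\sigma+\frac{\beta_jt_j}{\ell_j},\qquad\omega\gamma_{j+1}\ge\gamma_j\ell_j,\qquad\|\tilde p_{j+1}\|\le\omega\Big(\|r_{j+1}\|+\frac{\beta_j}{\ell_j}\|\tilde p_j\|\Big).$$

Put $\Lambda_j=\|r_j\|^2/(\gamma_j^2t_j)$. In exact CGLS this is the Gauss–Radau error bound with node $\sigma$ (see [9]), but we do not use that interpretation. We have
$$\Lambda_{j+1}\le\omega^3\Lambda_j/\ell_j,\qquad\|\tilde p_j\|^2\le\omega^{3j}(j+1)\|r_j\|^2t_j/\sigma. \tag{25}$$
The first inequality follows by substitution. The second follows by induction from
$$\sqrt\sigma+\sqrt{(j+1)\beta_jt_j}\,/\ell_j\le\sqrt{j+2}\,\big(\sigma+\beta_jt_j/\ell_j\big)^{1/2}.$$
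Consequently
$$\frac{\alpha_j\|\tilde p_j\|}{\gamma_{j+1}}\le\omega^{1+3j/2}\sqrt{j+1}\,(1-\ell_j^{-1})\sqrt{\Lambda_j/\sigma}. \tag{26}$$

Since $1-\ell^{-1}\le2(1-\ell^{-1/2})$, telescoping gives
$$\sum_{j=m}^{k-1}(1-\ell_j^{-1})\prod_{i=m}^{j-1}\ell_i^{-1/2}\le2.$$
Combine this with (25), (26) and $\omega t_m\ge\sigma$. The updates from step $m$ to step $k$ then have total length at most $2\omega^{3k+2}\sqrt k\,\|r_m\|/(\sigma\gamma_m)$. Forming and adding an update commits an error of at most $u\|x_j^\sigma\|$ plus $O(u)$ times its length. The result follows for large $C$. □

A true residual of size $\|r_m\|/\gamma_m$ would allow an error of $\|r_m\|/(\sigma\gamma_m)$. Up to the factor $3\sqrt k$ and the rounding of the iterate itself, later steps cannot move the iterate further than that. In the model of Section 3 we can follow the method for infinitely many steps.

**Corollary 6.2** *Let $A$ have full column rank. Let the Lanczos part be perturbed as in (11), and let (24) be exact. With probability one the Lanczos part diverges geometrically while, for every $\sigma>0$, the iterates $x_k^\sigma$ converge geometrically. The limit satisfies*
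$$(A^TA+\sigma I)x_\infty^\sigma=A^Tb+\sum_{j\ge0}\pi_jf_j,\qquad\pi_j\ge0,\quad\sum_j\pi_j=1,$$
*with weights that depend on $\sigma$ and on the errors.*

*Proof.* Apply Theorem 3.1 with $M=A^TA$. Then $\tau_j$ is bounded and $\|r_j\|/\|s_j\|\to1$. Also $\|s_{j+1}\|\|q_j\|_M\le\tau_j+1$. So both
$$1/\alpha_j=\|r_j\|^2\|q_j\|_M^2\qquad\text{and}\qquad\beta_j/\alpha_j=\|r_{j+1}\|^2\|q_j\|_M^2$$
are bounded. It follows that $\ell_j\ge1+\sigma\inf_i\alpha_i>1$, and that $t_{j+1}\le\sigma+\beta_j/\alpha_j$ is bounded. By (25) and (26) with $\omega=1$, the iterates converge geometrically and $s_k/\gamma_k\to0$.

Unrolling (24) gives $\sigma x_k^\sigma=\sum_{j<k}\pi_j^{(k)}r_j$, with coefficients that are nonnegative and nondecreasing in $k$. The residual identity [4, equation (24)], with evaluation errors only, reads
$$A^Tb-(A^TA+\sigma I)x_k^\sigma=s_k/\gamma_k-\sum_{j<k}\pi_j^{(k)}f_j.$$
The coefficients of $r_0,\dots,r_j$ in $\tilde p_j$ sum to $t_j/\sigma$. So update $j$ adds the total weight
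$$\alpha_jt_j/\gamma_{j+1}=1/\gamma_j-1/\gamma_{j+1}.$$
Hence $\sum_j\pi_j^{(k)}=1-1/\gamma_k$ and $\pi_j^{(k)}\le1/\gamma_j$. Since $\gamma_j$ grows geometrically and $\|f_j\|=O(j)$, we may let $k\to\infty$ by dominated convergence. □

## 7 Summary and outlook

CGLS never corrects the coefficient $c_j$, and its steps increase the error when $c_j<\frac12$. Under the Gaussian model (11), errors in the residual push $c_j$ downward. As the residual grows the errors lose their influence, and $c_j$ settles below $\frac12$ with probability one. For large shifts and well spread errors the same happens quickly, with high probability, also in the presence of update errors. The shifted iterates of the multishift method are protected by the positivity of the scalars in (24). This gives a mechanism for both halves of the observation in [4].

Two questions remain open. We have not treated random update errors for general $M$, and the argument of Section 3.2 does not cover them. We have also not determined how often deterministic rounding leads into the region described by Theorem 5.1. An actual run may instead stall, because its updates fall below the spacing of the floating point numbers. We report no numerical experiments. Monitoring $r_j^Tp_j/\|r_j\|^2$ would be a direct test of the mechanism.
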